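# When Taylor Surrogates Improve a Policy: The Safe Radius and an Order Barrier for Polynomial Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact maximization of the order-$K$ Taylor surrogate of Tang, Valko and Munos over an $\ell_1$ trust region of tabular policies. For $K=1$ and a behavior policy of full support, this update never lowers the return. We show that for every $K\ge2$ it can, however small the radius. With discount $\gamma$ and a uniform start on $N\ge4\cdot3^K$ states, the critical radius for monotonic improvement is $\frac{1-\gamma}{\gamma}N^{-1/K}$, up to absolute constants. At any fixed radius below $1/2$, with enough states, the iteration can cycle forever far from the optimum. We then consider all surrogates that weight advantages by polynomials in the earlier importance ratios. Among these, only full importance sampling is both second-order accurate and monotone on all acyclic MDPs at a fixed radius. Non-polynomial weights can avoid this barrier.

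## 1. Introduction

Trust-region methods improve a behavior policy $\mu$ by maximizing a surrogate for the return $J$ over nearby policies (Kakade and Langford, 2002; Schulman et al., 2015). Tang et al. (2020) identified the usual surrogate as the first term of a Taylor series. They proposed *generalized TRPO*, which maximizes the sum $S_K$ of the first $K$ terms over an $\ell_1$ ball. Their guarantee, like the recent one of Liu and Xiong (2026), says that the true improvement is at least the surrogate improvement minus an additive gap.

Neither end of this family needs a gap to guarantee $J(\pi)\ge J(\mu)$. For $K=1$, exact maximization over tabular policies is a damped step of policy iteration. The untruncated objective is the return itself. One might expect the orders in between to be monotone too, at least well inside the radius of convergence. We show that they are not, and determine how small the radius must be to restore monotonicity.

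A small example shows the mechanism. An agent passes three gates with probabilities $p_1,p_2,p_3$, collects a prize, and then takes a harmful action with probability $p_4$. Its return is $p_1p_2p_3(\delta/4-p_4)$. The behavior policy is $(\delta,\delta,\delta,0)$, and each probability may move by $\delta\le1/2$. In units of $\delta^4$:

| New policy | $S_1$ | $S_2$ | True change |
|---|---|---|---|
| $(2\delta,2\delta,2\delta,0)$ | $3/4$ | $3/2$ | $7/4$ |
| $(0,0,0,\delta)$ | $-7/4$ | $2$ | $-1/4$ |

The first-order update selects the first row and multiplies the return by eight. The second-order update selects the second row and loses the whole return. Along that move, the probability of passing all three gates is proportional to $(1-z)^3$, $z\in[0,1]$. The second-order surrogate weights the last decision by the linearization $1-3z$, which is *negative* at $z=1$. It therefore counts the harmful action as a gain.

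Section 2 fixes notation. In Section 3, we quantify the loss, find the safe radius, and construct cycles. In Section 4, we prove the barrier for polynomial weights and characterize a class of trace weights that avoid it. Section 5 discusses related work. Throughout, policies are tabular, and advantages and maximizers are exact.

## 2. Taylor surrogates and truncated occupancies

Consider a finite MDP with discount $\gamma\in(0,1)$, rewards in $[-1,1]$, and start distribution $\nu$. Action sets may depend on the state. Write $J(\pi)=\nu^{\mathsf T}V^\pi$ and $J^*=\max_\pi J(\pi)$. Let $P^\pi$ be the state-to-state transition matrix and $A^\mu$ the advantage function of $\mu$. An MDP is *acyclic* if every trajectory reaches a zero-reward absorbing terminal state without visiting any other state twice.

For $0<\epsilon\le2$, the *trust region* consists of all $\pi$ with $\max_x\sum_a|\pi(a|x)-\mu(a|x)|\le\epsilon$. Set

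$$\delta\triangleq\frac\epsilon2,\qquad h\triangleq\frac{\gamma\epsilon}{1-\gamma}.$$

The convergence condition of Tang et al. (2020) is $h<1$.

**The surrogate.** Let $\pi_z=\mu+z(\pi-\mu)$. The Taylor term $L_k(\pi,\mu)$ is the coefficient of $z^k$ in $J(\pi_z)$, and $S_K\triangleq\sum_{k=1}^KL_k$. An *order-$K$ update* of $\mu$ is any maximizer of $S_K$ over the trust region.

Define

$$g_\pi(x)=\sum_a\pi(a|x)A^\mu(x,a),\qquad B=\gamma(I-\gamma P^\mu)^{-1}(P^\pi-P^\mu).$$

In the trust region, $\|B\|_\infty\le h$. The performance difference identity $V^\pi-V^\mu=(I-\gamma P^\pi)^{-1}g_\pi$ (Kakade and Langford, 2002), applied to $\pi_z$, gives

$$V^{\pi_z}-V^\mu=z(I-\gamma P^\mu)^{-1}g_\pi+zB(V^{\pi_z}-V^\mu).$$

Iterating this identity, as Tang et al. (2020) do for Q-functions, yields

$$S_K(\pi)=d_K^{\mathsf T}g_\pi,\qquad d_K^{\mathsf T}\triangleq\nu^{\mathsf T}\sum_{k<K}B^k(I-\gamma P^\mu)^{-1},\tag{1}$$

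$$|J(\pi)-J(\mu)-S_K(\pi)|\le h^K\|V^\pi-V^\mu\|_\infty.\tag{2}$$

We call $d_K$ the *truncated occupancy*. It is the Taylor polynomial of degree $K-1$ of the discounted state occupancy of $\pi_z$, evaluated at $z=1$.

**First order.** The vector $d_1$ does not depend on $\pi$. If $\mu$ or $\nu$ has full support, $d_1$ is positive at every reachable state. An order-1 update then maximizes $g_\pi$ at each such state, so it cannot lower $J$. If $\nu$ has full support, repeated updates converge to $J^*$ at every radius (Appendix C). For $K\ge2$, the vector $d_K$ depends on $\pi$ and can have negative entries.

## 3. Monotonic improvement for generalized TRPO

### 3.1. The loss in one update

For $h<1$ and a fixed initial state, Theorem 2 of Tang et al. (2020) implies that every order-$K$ update satisfies

$$J(\pi)\ge J(\mu)-G_K,\qquad G_K=\frac{h^{K+1}}{\gamma(1-\gamma)(1-h)}.$$

An inaccurate surrogate can still have good maximizers, as $K=1$ shows. For $K\ge2$, however, the maximizer itself can suffer a loss of order $h^{K+1}/(1-\gamma)$.

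**Theorem 1** (proved in Appendix B). *Let $K\ge2$ and $h\le1$. There are a four-state MDP with a fixed initial state and a full-support policy $\mu$ such that every order-$K$ update satisfies*

$$J(\pi)<J(\mu)-\frac{(h/3)^{K+1}}{500(1-\gamma)}.$$

### 3.2. The safe radius

By Theorem 1, no radius depending only on $\gamma$ and $K$ ensures monotonicity. An exploratory start distribution does give a positive safe radius, which shrinks with the number of states.

**Theorem 2** (proved in Appendix C). *Let $K\ge2$, and consider MDPs with $N$ states and uniform $\nu$.*

*(a) If $h\le(5N)^{-1/K}$, every order-$K$ update achieves at least half of the largest true improvement available in the trust region. Moreover,*

$$J^*-J(\pi)\le\Big(1-\frac{\epsilon(1-\gamma)}{4N}\Big)\big(J^*-J(\mu)\big).$$

*(b) If $N\ge4\cdot3^K$ and $h\ge6N^{-1/K}$, there are such an MDP and a full-support $\mu$ for which every order-$K$ update has $J(\pi)<J(\mu)$.*

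The two thresholds differ by a factor of at most $6\sqrt5$, uniformly in $K$, $N$ and $\gamma$. For the second-order objective, the safe radius is thus of order $(1-\gamma)/(\gamma\sqrt N)$. Making a constant fraction of the convergence radius safe requires $K$ of order $\log N$, and that many terms suffice.

### 3.3. Repeated updates

The loss in one update is small, so one could hope that later updates recover it. They need not.

**Theorem 3** (proved in Appendix D). *Let $K\ge2$, $\gamma\in(0,1)$, $0<\epsilon<1/2$ and $\eta>0$. For all sufficiently large $N$, there are an $N$-state MDP with uniform $\nu$ and policies $\mu_A,\mu_B$, each the unique order-$K$ update of the other, with*

$$|J(\mu_A)|,\ |J(\mu_B)|<\eta,\qquad J^*>\frac{\gamma^2}{1-\gamma}-\eta.$$

*Every run started sufficiently close to $\mu_A$ has $|J|<\eta$ at all iterates.*

No return can exceed $1/(1-\gamma)$. So when $\gamma$ is near one, the suboptimality is almost that large, and it does not shrink with $\epsilon$. On the same MDP, at the same radius and from the same policy, order-1 updates converge to the optimum.

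### 3.4. Uniform behavior policies

The preceding examples use rarely chosen actions. Failure of monotonicity does not require them.

**Theorem 4** (proved in Appendix E). *For every $K\ge2$, $\gamma\in(0,1)$ and $0<\epsilon<1$, there is an acyclic MDP with at most two actions per state in which the order-$K$ update of the uniform policy is unique and strictly lowers the return.*

Here the trust region is exactly $|\pi/\mu-1|\le\epsilon$, the clipping range of PPO (Schulman et al., 2017) imposed as a constraint. It is also a statewise KL ball, in either direction of the divergence. Switching to these trust regions therefore does not restore monotonicity.

## 4. An order barrier

We now change the surrogate. Let $\mu$ have full support and put $\rho_t=\pi(a_t|x_t)/\mu(a_t|x_t)$. Given continuous functions $w_t$ with $w_t(1,\dots,1)=1$, define

$$S^w(\pi)\triangleq\mathbb E_\mu\Big[\sum_{t\ge0}\gamma^t\,w_t(\rho_0,\dots,\rho_{t-1})\,(\rho_t-1)A^\mu(x_t,a_t)\Big].\tag{3}$$

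The functions $w_t$ may depend on $\gamma$ and $\epsilon$, but not on the MDP or on $\mu$. On acyclic MDPs the sum is finite.

*Full importance sampling*, $w_t=\rho_0\cdots\rho_{t-1}$, gives $S^w=J(\pi)-J(\mu)$. The Taylor surrogate $S_K$ corresponds to

$$w_t=\sum_{k<K}e_k(\rho_0-1,\dots,\rho_{t-1}-1),$$

where $e_k$ is the $k$-th elementary symmetric polynomial (Tang et al., 2020, Theorem 3). Products over a window of recent ratios also have the form (3).

We use two properties, each required on every acyclic MDP and for every full-support $\mu$:

- $S^w$ is *safe at radius $\epsilon$* if at least one of its maximizers over the trust region has $J(\pi)\ge J(\mu)$.
- $S^w$ is *accurate to order $k$* if $S^w(\pi_z)=J(\pi_z)-J(\mu)+o(z^k)$ as $z\to0$, for every $\pi$.

### 4.1. Polynomial weights

**Theorem 5** (proved in Appendix F). *Fix $\gamma$ and $\epsilon$. Suppose that every $w_t$ is a polynomial, of any degree, and that $S^w$ is safe at radius $\epsilon$. Then for each $t$ there is a probability distribution $\lambda_t$ on subsets of $\{0,\dots,t-1\}$ such that*

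$$w_t=\sum_I\lambda_t(I)\prod_{s\in I}\rho_s.\tag{4}$$

*If $S^w$ is also accurate to order two, then it is full importance sampling.*

So a safe polynomial surrogate of the form (3) is either exact or only first-order accurate.

**Damping the higher orders.** The term $L_2$ gives each product $(\rho_s-1)(\rho_t-1)$, $s<t$, the coefficient one. Under (4), its coefficient is $\lambda_t(\{I:s\in I\})$. These numbers are nonnegative, and their sum over $s$ is at most $\deg w_t$.

Apply this to a finite combination $L_1+\sum_{k=2}^Kc_kL_k$. Safety forces $0\le c_2t\le K-1$ for all $t$, so $c_2=0$. Then $\lambda_t$ is concentrated on the empty set, and every $c_k$ vanishes. In particular, the objective $L_1+\eta L_2$ considered by Tang et al. (2020) is not safe for any $\eta\ne0$.

### 4.2. Trace weights

Now take $w_t=\prod_{s<t}c(\rho_s)$ for a function $c$, and write $S^c$ for the surrogate.

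**Theorem 6** (proved in Appendix G). *Let $c:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, with $c(1)=1$. For any $\gamma$ and $\epsilon$, the surrogate $S^c$ is safe at radius $\epsilon$ if and only if, for some $\alpha\in[0,1]$,*

$$c(\rho)\le1+\alpha(\rho-1)\quad\text{for all }\rho\ge0.\tag{5}$$

*Under (5), on any finite MDP with $\mu$ and $\nu$ of full support, every maximizer satisfies*

$$J(\pi)-J(\mu)\ge\alpha S^c(\pi)\ge0.$$

The power weights $c(\rho)=\rho^\alpha$, $0<\alpha\le1$, which belong to the family of Tomczak et al. (2019), satisfy (5).

Accuracy to order two is equivalent to $c'(1)=1$, which forces $\alpha=1$. Condition (5) then becomes $c(\rho)\le\rho$. This is the condition that Munos et al. (2016) showed to be sufficient for off-policy evaluation. For the second-order traces considered here, it is necessary and sufficient for safe improvement.

**A safe second-order surrogate.** The choice $c(\rho)=\sqrt{\max(2\rho-1,0)}$ is accurate to order two and safe at every radius. If $\pi\ge\mu/2$, then $\mathbb E_\mu[c(\rho_t)^2\mid x_t]=1$, so $\mathbb E_\mu w_t^2=1$ for all $t$. By comparison, the weights of $S_2$ have second moment $1+\sum_{s<t}\mathbb E_\mu(\rho_s-1)^2$.

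## 5. Discussion and conclusion

Taylor expansions of Markov chain performance go back at least to Cao (1998). For policy optimization, Tang et al. (2020) and Liu and Xiong (2026) bound the truncation error, and Yoon et al. (2026) bound the bias of finite products of ratios. Such bounds certify an update when its surrogate gain exceeds the error. They leave open whether the constrained maximizer actually loses return. Our results answer this question for Taylor surrogates.

The closest negative result we know is that of Efroni et al. (2018): mixing the current policy with a multi-step greedy policy can lower the value. There, the damage comes from stopping short of the maximizer. Here it occurs at the maximizer. Lazić et al. (2021) show that TRPO can fail to converge when advantages are noisy, whereas our cycles involve no noise. Agarwal et al. (2021) used chains to make many derivatives of the return small, and our constructions use similar chains.

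For $c(\rho)=\min(\rho,\bar c)$, maximizing $S^c$ is the improvement step of Tang et al. (2023) applied to $V^\mu$. They prove that one policy maximizes it at all states simultaneously. Theorem 6 builds on that observation, adding general slopes $\alpha$ and the converse. The term *order barrier* comes from numerical analysis, where unconditional preservation of positivity limits standard time-stepping schemes to first order (Bolley and Crouzeix, 1978).

Our results do not concern single gradient steps on parametric policies, or updates protected by a penalty or an acceptance test. The counterexamples for Theorems 2(b) and 4–6 establish the sign of the loss, which can be very small. We have not determined whether cycles already occur at the threshold of Theorem 2, or which mixtures (4) are safe.

In summary, truncating the expansion at any order beyond the first allows negative occupancies, and exact maximization can exploit them. A radius that shrinks with the state space removes the problem under a uniform start. Suitable non-polynomial traces remove it at every radius.

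## Appendix A. Building blocks

A *gate* is a state with two actions, one of them called *pass*. The trust region lets the pass probability move by at most $\delta$. Scaling all rewards, or all start masses, by a positive constant changes neither the maximizers nor the sign of $J(\pi)-J(\mu)$. We ignore these normalizations when only that sign matters.

**Continuity.** Both $S_K$ and the trust region vary continuously with $\mu$. By Berge's maximum theorem, the set of updates is upper hemicontinuous in $\mu$. So if all updates of $\mu$ satisfy $J(\pi)<J(\mu)-\ell$, the same holds at all nearby behavior policies, including some of full support.

**Vertices.** Suppose that every state has at most two actions, so the trust region is a box. Suppose also that $J$ is affine in each state's action probability separately, as it is in acyclic MDPs. Then $S_K$ is multi-affine too, and its value at any point is an average of its values at the vertices. A vertex that strictly beats all other vertices is therefore the unique maximizer. This property survives small perturbations of the box and small multi-affine perturbations of the objective.

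**Waiting gates.** At a *waiting gate*, pass leads to the next state and the other action stays in place. With pass probability $p$, the expected discount factor on entering the next state is

$$m(p)=\frac{\gamma p}{1-\gamma+\gamma p}.$$

Put $\beta=m(p)$. Closing the gate gives

$$m\big(p(1-z)\big)=\frac{\beta(1-z)}{1-\beta z},\qquad m\big(p(1-z)\big)^2=(1-z)\sum_{j\ge0}t_jz^j,\tag{6}$$

where $t_j=-\beta^{j+1}(j-(j+1)\beta)$. For any power series $F$, the coefficients of $(1-z)F(z)$ up to degree $j$ sum to the $j$-th coefficient of $F$.

If $\beta\le1/3$ and $K\ge2$, then $\kappa\triangleq K-1-K\beta\ge1/3$, and

$$t_{K-1}=-\kappa\beta^K,\qquad|t_j|\le\kappa\beta^{j+1}\ \ (j<K),\qquad|t_K|\le K\beta^{K+1}\le\beta^2.\tag{7}$$

**Chains.** In a *chain*, passing gate $i$ leads to gate $i+1$. The other action, *stop*, ends the episode, as does passing the last gate.

Let $\mu_i\in(0,1)$ be the behavior pass probability at gate $i$, and put $\rho_i=p_i/\mu_i$. Give pass the reward $(1-\mu_i)q_i$ and stop the reward $-\mu_iq_i$. Then $V^\mu=0$. Starting from gate 1,

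$$S^w=\sum_ib_i(\rho_i-1)\,w_{i-1}(\rho_1,\dots,\rho_{i-1}),\qquad J(\pi)-J(\mu)=\sum_ib_i(\rho_i-1)\prod_{j<i}\rho_j,\tag{8}$$

where the numbers $b_i=\gamma^{i-1}\mu_1\cdots\mu_iq_i$ can be chosen freely.

If $\mu_i\le\delta$, the ratio $\rho_i$ ranges over $[0,R_i]$ with $R_i=\min(\mu_i+\delta,1)/\mu_i$. Thus $R_i$ can be any sufficiently large number. We may also *freeze* a gate by deleting stop, which sets $\rho_i=1$.

## Appendix B. Proof of Theorem 1

Take waiting gates $x_1,x_2,x_3$ followed by an absorbing state $x_4$, and start at $x_1$. The rewards per step at these four states are $0,0,v,v-1$, where

$$\beta=m(\delta)=\frac h{2+h},\qquad v=\frac{\beta^{K+1}}{50h^2}.$$

Note that $h/3\le\beta\le\min(h/2,1/3)$. We have

$$(1-\gamma)J=m(p_1)m(p_2)\big(v-m(p_3)\big).$$

Let $\mu=(\delta,\delta,0)$.

**A policy with a large surrogate.** Take $\pi'=(0,0,p')$ with $\gamma p'/(1-\gamma)=\beta/3$. It lies in the trust region, and $-m(p'z)=\sum_{i\ge1}(-\beta z/3)^i$. By (6) and (7),

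$$
\begin{aligned}
(1-\gamma)S_K(\pi')&=v(t_K-\beta^2)+\sum_{i=1}^K(-\beta/3)^it_{K-i}\\
&\ge-2v\beta^2+\kappa\beta^{K+1}\Big(\frac13-\sum_{i\ge2}3^{-i}\Big)\\
&\ge-\frac{vh^2}2+\frac{\beta^{K+1}}{18}\;>\;2vh^2.
\end{aligned}
$$

**Every maximizer loses the return.** Suppose that $\pi$ is feasible and $m(p_3)\le v$. Then $(1-\gamma)V^\pi$ and $(1-\gamma)V^\mu$ lie in $[0,v]$ at the gates, and they agree at $x_4$. Also $m(p_1),m(p_2)\le h$, because $p_1,p_2\le\epsilon$. By (2),

$$(1-\gamma)S_K(\pi)\le h^2v+h^Kv\le2vh^2.$$

So every maximizer has $m(p_3)>v$, and hence $J(\pi)\le0$. On the other hand,

$$(1-\gamma)J(\mu)=\beta^2v\ge\frac{(h/3)^{K+1}}{450}.$$

Continuity gives a full-support $\mu$ with the constant $500$. ∎

## Appendix C. Proof of Theorem 2

**Part (a).** The trust region is a product of compact sets over states. By dynamic programming, some $\pi^+$ in it maximizes the value at all states. Let $\pi$ be an order-$K$ update, and put

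$$u=V^{\pi^+}-V^\mu\ge0,\qquad v=V^{\pi^+}-V^\pi\ge0.$$

Apply (2) to both sides of $S_K(\pi)\ge S_K(\pi^+)$. Since $\|f\|_\infty\le N\nu^{\mathsf T}f$ for $f\ge0$,

$$\nu^{\mathsf T}v\le h^K\big(\|u\|_\infty+\|u-v\|_\infty\big)\le\tfrac15\big(2\nu^{\mathsf T}u+\nu^{\mathsf T}v\big).$$

Thus $\nu^{\mathsf T}v\le\nu^{\mathsf T}u/2$, which is the first claim.

Let $A^+(x)=\max_aA^\mu(x,a)\ge0$. Mixing a greedy policy into $\mu$ with weight $\delta$ gives a feasible policy with $g=\delta A^+$. The performance difference identity then gives $u\ge\delta A^+$. It also gives $J^*-J(\mu)\le\|A^+\|_\infty/(1-\gamma)$. Hence

$$\nu^{\mathsf T}u\ge\delta\,\nu^{\mathsf T}A^+\ge\frac{\delta(1-\gamma)}N\big(J^*-J(\mu)\big),$$

which proves the rate.

For $K=1$ and any full-support $\nu$, an update has $g_\pi\ge\delta A^+$ at every radius. The same calculation, with $\min_x\nu(x)$ in place of $1/N$, proves the convergence stated in Section 2.

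**Part (b).** Take $N-2$ waiting gates that all lead to one further waiting gate, which leads to an absorbing state $y$. The state $y$ has two actions, with rewards $0$ and $-1$. All other rewards are zero.

Let $h_0=\min(h,1)$. Let $\mu$ pass each gate with probability $p=h_0(1-\gamma)/(2\gamma)\le\delta$ and take the zero reward at $y$. Then $V^\mu=0$, and $\beta=m(p)=h_0/(2+h_0)$ lies in $[h_0/3,1/3]$. The assumptions give $\beta^K\ge4/N$ and $N\ge36$.

If $\pi$ takes the reward $-1$ with probability $q$, then (1) reads $S_K=-q\,d_K(y)$. When $\pi$ closes all the gates, (6) and (7) give

$$N(1-\gamma)\,d_K(y)=1+\beta^K-(N-2)\kappa\beta^K\le1-\frac{(N-5)\beta^K}3<0.$$

So the maximum of $S_K$ is positive, and every maximizer has $q>0$. Since $\nu(y)>0$ and no reward is positive, $J(\pi)<0=J(\mu)$. Continuity gives full support. ∎

## Appendix D. Proof of Theorem 3

We first build an *oscillator*. This is an acyclic MDP with a start distribution, a marked state $o$, and policies $\mu_A,\mu_B$ such that:

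1. each of the two policies is the unique order-$K$ update of the other;
2. $d_K(o)<0$ for the update from $\mu_A$, and $d_K(o)>0$ for the update from $\mu_B$.

We use a chain with one change. Passing the next-to-last gate leads to the last gate or to $o$, each with probability $1/2$. The state $o$ has a single action, which ends the episode. Passing the last gate pays $-1$, and unspecified rewards are zero. Below, $\propto$ hides positive constants.

**An oscillator for $K\ge3$.** Use $2K-2$ gates and start at the first, so that $J\propto-\prod_ip_i$. Let $\mu_A$ have pass probability $\delta$ at odd gates and $0$ at even gates. Let $\mu_B$ be the reverse.

At either policy, let $O$ be the $K-1$ gates with probability $\delta$, and let $C$ be the others. Then

$$S_K\propto-\Big(\prod_{i\in C}p_i\Big)\Big(1+\sum_{i\in O}(p_i/\delta-1)\Big).$$

The last factor is at least $2-K<0$, with equality only when all gates in $O$ are closed. So the unique maximizer has $p_i=0$ on $O$ and $p_i=\delta$ on $C$. This proves property 1.

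Along the update from $\mu_A$, the occupancy of $o$ is proportional to $z^{K-2}(1-z)^{K-1}$. Along the update from $\mu_B$, it is proportional to $z^{K-1}(1-z)^{K-2}$. Truncating at degree $K-1$ and setting $z=1$ gives $2-K$ and $1$, respectively. This proves property 2.

**An oscillator for $K=2$.** Use four gates, with start mass $1$ at gate 1 and $\lambda\gamma^2$ at gate 3. Passing gates 2 and 3 pays $\alpha\gamma^2/2$ and $\alpha\gamma/2$, respectively. Then

$$J\propto\alpha p_1p_2+(p_1p_2+\lambda)\,p_3(\alpha-p_4).$$

Let $\mu_A=(\delta,\delta,\delta,0)$ and $\mu_B=(0,0,0,\delta)$.

At $\mu_A$ with $\alpha=\lambda=0$, we have $S_2\propto-p_4\big(1+\sum_{i\le3}(p_i/\delta-1)\big)$, whose unique maximizer is $\mu_B$. Fix $\alpha,\lambda>0$ small enough to preserve this. At $\mu_B$, we have $S_2\propto\alpha p_1p_2+\lambda p_3(\alpha-p_4)$, whose unique maximizer is $\mu_A$.

The occupancy of $o$ is proportional to $(p_1p_2+\lambda)p_3$. Its linear truncations along the two updates are $-2\delta^3$ and $\lambda\delta$, as required.

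**Attaching a large reward.** Add an absorbing state $y$ with two actions paying $+1$ and $-1$. Let $q$ be the probability of the first, so that $V^\pi(y)=(2q-1)/(1-\gamma)$. Add a zero-reward gate $x_0$ that passes to $y$ with probability $p_0$ and otherwise stops. Let $o$ now lead to $y$ with probability $\xi$.

Let $\nu_0$ start in the oscillator with probability $\xi$ and at $x_0$ otherwise. Writing $J_{\rm osc}$ and $D$ for the oscillator's own return and occupancy of $o$,

$$J_{\nu_0}=(1-\xi)\gamma p_0V^\pi(y)+\xi J_{\rm osc}+\xi^2\gamma D\,V^\pi(y).$$

This is multi-affine. Extend $\mu_A$ by $(p_0,q)=(0,\delta)$ and $\mu_B$ by $(p_0,q)=(0,0)$. We identify the best vertex of either trust region from the three terms in turn.

- The first term has degree at most two in $z$, so $S_K$ contains it exactly. It is the only term involving $p_0$. Every feasible $q$ is at most $2\delta<1/2$, so $V^\pi(y)<0$. This forces $p_0=0$, and the term vanishes.
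- For small $\xi$, the second term dominates the third and forces the oscillator's own update.
- The third term's contribution to $S_K$ is affine in $q$, with a slope of the same sign as $d_K(o)$. So $q$ falls to $0$ from $\mu_A$ and rises to $\delta$ from $\mu_B$.

Thus the two extended policies are the unique updates of each other. Their returns are $O(\xi)$, while $p_0=q=1$ earns $\gamma/(1-\gamma)-O(\xi)$.

**Uniform start.** Fix $\xi$ small. Add zero-reward states with one action and next-state distribution $\nu_0$ until there are $N$ states. As $N\to\infty$, the return under the uniform start converges coefficientwise to $\gamma J_{\nu_0}$. For large $N$, the strict vertex comparisons persist and the stated bounds hold.

**Nearby runs.** The same comparisons hold in small neighborhoods of $\mu_A$ and $\mu_B$. There, each coordinate is updated by a fixed one of the maps $p\mapsto p+\delta$ and $p\mapsto\max(p-\delta,0)$. Both maps are nonexpansive, so a run that starts near $\mu_A$ stays equally near the cycle. ∎

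## Appendix E. Proof of Theorem 4

For uniform $\mu$, a gate is described by $X=2p-1\in[-\epsilon,\epsilon]$. Write $\tau_k=\sum_{j\le k}e_j$. We use the following consequence of hypercontractivity (O'Donnell, 2014, Theorem 9.22): a polynomial $f$ of degree at most $k$ on $\{-1,1\}^n$ satisfies $\|f\|_2\le\mathrm e^k\|f\|_1$ under the uniform measure.

**Step 1: a negative weight.** Consider

$$f(\sigma)=\tau_{K-1}(\epsilon\sigma_1,\dots,\epsilon\sigma_n,\epsilon,\dots,\epsilon),$$

with $K$ trailing entries $\epsilon$. Its mean does not depend on $n$. Each of its linear coefficients is at least $\epsilon$, so $\|f\|_2\ge\epsilon\sqrt n$. If $f$ were nonnegative, we would have $\epsilon\sqrt n\le\mathrm e^{K-1}\mathbb Ef$, which fails for large $n$.

So there is a sign vector $\sigma^-$, ending in $K$ plus signs, with $\tau_{K-1}(\epsilon\sigma^-)<0$. Let $\sigma^+$ consist of $K$ plus signs, so that $\tau_{K-1}(\epsilon\sigma^+)>0$.

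**Step 2: a loss invisible to $S_K$.** Let $\sigma$ be either vector, of length $\ell-1$, and append $\sigma_\ell=1$. Build a chain of $\ell$ gates with unit start mass at the first. At $X=\epsilon\sigma$, the truncated occupancy $d_K(\ell)$ is positive for $\sigma^+$ and negative for $\sigma^-$. By successively adding small start masses at later gates, we can make every $d_K(i)$ nonzero there while preserving this sign. Let $s_i$ be the sign of $d_K(i)$.

At gate $i$, give pass the reward $s_i\sigma_i\theta^i$ and stop its negative, where $\theta>0$. Then $V^\mu=0$ and

$$S_K=\sum_id_K(i)\,s_i\sigma_i\theta^iX_i,$$

where $d_K(i)$ depends only on earlier gates. A vertex that first differs from $\epsilon\sigma$ at gate $i$ loses $2\epsilon|d_K(i)|\theta^i+O(\theta^{i+1})$. So for small $\theta$, the unique update is $\epsilon\sigma$. Place the two chains side by side and call their joint update $\bar\pi$.

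For $1\le k\le K+1$, the value of $\bar\pi_z$ at gate $\ell-k+1$ is a polynomial in $z$ of degree $k$ with zero constant term. Its leading coefficient is $(\gamma\epsilon/2)^{k-1}\epsilon s_\ell\theta^\ell$. The two chains therefore supply both signs in every degree from $1$ to $K+1$.

Eliminating coefficients from the top degree down, we write $-z^{K+1}$ as a nonnegative combination of these polynomials. Hence there are a distribution $\chi$ on the gates and a constant $c>0$ with

$$\chi^{\mathsf T}V^{\bar\pi_z}=-2cz^{K+1}.$$

**Step 3: amplification.** Add a third chain of $n$ gates, with variables $Y_i$ and start mass $(2/\gamma)^nn^{-K-1}$. Passing its last gate pays $\gamma c$ and leads to a state drawn from $\chi$. Its other rewards are zero. This adds to $J(\pi_z)$ the term

$$n^{-K-1}\prod_{i=1}^n(1+zY_i)\,\big(c+\chi^{\mathsf T}V^{\pi_z}\big).$$

The coefficients of this term up to degree $K$ are $O(1/n)$, uniformly over the trust region. For large $n$, every best vertex therefore agrees with $\bar\pi$ on the first two chains.

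The new term then contributes $c\,n^{-K-1}(\tau_K(Y)-1)$ to $S_K$, which is uniquely maximized at $Y=(\epsilon,\dots,\epsilon)$. At this update,

$$J(\pi)-J(\mu)=O(1)-c\,n^{-K-1}\big((1+\epsilon)^n+1\big),$$

which is negative for large $n$. ∎

## Appendix F. Proof of Theorem 5

Fix $t\ge1$ and write $w=w_t(\rho_1,\dots,\rho_t)$. We use chains of $t+1$ gates and the formulas (8). Put $u=b_{t+1}(\rho_{t+1}-1)$ and $W=\rho_1\cdots\rho_t$. By choosing the last gate, we can make $u$ range over $[-1,\eta]$ or over $[-\eta,1]$, with $\eta>0$ as small as we like.

**Step 1: $w$ is nonnegative on $[0,\infty)^t$.** Suppose that $w(\rho^*)<0$. Choose a box of ratios containing $\rho^*$, let $M$ be the maximum of $|w|$ on it, and write $w(\rho^*)=-3sM$.

Let $u\in[-1,\eta]$ with $\eta\le s$. Set $b_1=\dots=b_t=\alpha\in(0,s]$, with $\alpha$ so small that the first $t$ terms of $S^w$ sum to less than $sM$ in absolute value on the box.

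The point $(\rho,u)=(\rho^*,-1)$ has $S^w>2sM$. Every point with $|u|\le s$ has $S^w<2sM$. So every maximizer has $u<-s$. The second sum in (8) telescopes, giving

$$J(\pi)-J(\mu)=\alpha(W-1)+uW\le-\alpha<0.$$

This contradicts safety.

**Step 2: $w$ is multi-affine.** Suppose not. Choose an inclusion-minimal set $I$ of variables such that setting all others to one leaves a polynomial $f$ that is not multi-affine. Among the first $t$ gates, freeze those outside $I$.

Let $f$ have degree $d\ge2$ in $\rho_j$, and let $q$ be its leading coefficient in that variable. Then $q$ is a nonzero polynomial in the remaining variables, and Step 1 shows that it is nonnegative on the orthant.

Let $i=\min I$ and $u\in[-\eta,1]$. Take $b_i=-b$, and set the other coefficients among $b_1,\dots,b_t$ to zero. All gates before $i$ are frozen, so

$$S^w=uf-b(\rho_i-1),\qquad J(\pi)-J(\mu)=uW-b(\rho_i-1).$$

We will fix all ranges except $R=R_j$, and then let $R\to\infty$. In that limit $W=O(R)$. Let $M>0$ be the maximum of $q$ over the fixed ranges.

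*Case $i=j$.* Take $b=R^{1/2}$. The maximum of $S^w$ is $(M+o(1))R^d$. On $\rho_j\le R/2$, it is at most $(2^{-d}M+o(1))R^d$. So for large $R$, every maximizer has $\rho_j>R/2$, and

$$J(\pi)-J(\mu)\le O(R)-R^{1/2}(R/2-1)<0.$$

*Case $i\ne j$.* By minimality of $I$, the polynomial $q$ vanishes when $\rho_i=1$. Being nonzero, it must depend on $\rho_i$. Fix the ranges of its other variables. At some point of those ranges, $q$ is a nonconstant nonnegative polynomial in $\rho_i\ge0$, so it tends to infinity. We can therefore fix $R_i$ so that $M$ exceeds the maximum $M'$ of $q$ on $\rho_i\le2$.

Take $b=R^{3/2}$. The maximum of $S^w$ is $(M+o(1))R^d$. On $\rho_i\le2$, it is at most $(M'+o(1))R^d$. So for large $R$, every maximizer has $\rho_i>2$, and

$$J(\pi)-J(\mu)\le O(R)-R^{3/2}<0.$$

Both cases contradict safety.

**Step 3: the coefficients.** By Step 2, $w=\sum_I\lambda_t(I)\prod_{i\in I}\rho_i$ with real coefficients. Set $\rho_i=R$ on $I$ and $\rho_i=0$ elsewhere. Then $w/R^{|I|}\to\lambda_t(I)$ as $R\to\infty$, so $\lambda_t(I)\ge0$ by Step 1. The coefficients sum to $w(1,\dots,1)=1$. This proves (4).

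**Step 4: second-order accuracy.** Use (8) with only $b_{t+1}$ nonzero. Accuracy to order two requires $w$ and $W$ to have the same gradient at $(1,\dots,1)$. Hence $\lambda_t(\{I:i\in I\})=1$ for every $i$. So $\lambda_t$ is concentrated on the full set, and $w=W$. ∎

## Appendix G. Proof of Theorem 6

**Sufficiency.** Define

$$C^\pi(x,y)=\sum_a\mu(a|x)\,c\Big(\frac{\pi(a|x)}{\mu(a|x)}\Big)\,p(y|x,a).$$

By (5), $0\le C^\pi\le(1-\alpha)P^\mu+\alpha P^\pi$ entrywise. Hence $S^c(\pi)=\nu^{\mathsf T}F^\pi$, where $F^\pi=(I-\gamma C^\pi)^{-1}g_\pi$.

The map $F\mapsto\max_\pi(g_\pi+\gamma C^\pi F)$, with the maximum taken statewise over the trust region, is a monotone $\gamma$-contraction. Its fixed point $F^*$ dominates every feasible $F^\pi$, and equals $F^\pi$ for a policy that attains the statewise maxima. Such a policy maximizes $S^c$. If $\nu$ has full support, every maximizer of $S^c$ has $F^\pi=F^*$.

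Comparing with $\mu$ gives $F^*\ge0$ and $F^*\ge\gamma P^\mu F^*$. So whenever $F^\pi=F^*$,

$$
\begin{aligned}
g_\pi=(I-\gamma C^\pi)F^*&\ge\alpha(I-\gamma P^\pi)F^*+(1-\alpha)(I-\gamma P^\mu)F^*\\
&\ge\alpha(I-\gamma P^\pi)F^*.
\end{aligned}
$$

Multiplying by the nonnegative matrix $(I-\gamma P^\pi)^{-1}$ gives $V^\pi-V^\mu\ge\alpha F^*\ge0$.

**Necessity.** Condition (5) holds for some $\alpha\in[0,1]$ exactly when

$$\sup_{\rho>1}\frac{c(\rho)-1}{\rho-1}\le\inf_{0\le\rho<1}\frac{1-c(\rho)}{1-\rho},$$

since the right side lies in $[0,1]$. If this fails, there are $\rho_-<1<\rho_+$ with

$$(1-\rho_-)\big(c(\rho_+)-1\big)>(\rho_+-1)\big(1-c(\rho_-)\big)\ge0.$$

Consider a state with three zero-reward actions that all lead to the same successor. Give the first two actions behavior probabilities $s(\rho_+-1)$ and $s(1-\rho_-)$. For small $s>0$, the ratios $(\rho_-,\rho_+,1)$ define a feasible policy with $\mathbb E_\mu c(\rho)>1$. So the maximum $\Lambda$ of $\mathbb E_\mu c(\rho)$ over the trust region at this state exceeds one.

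Insert $n$ such states between two gates. Give the first gate the ratio range $[0,R]$ with $R\ge\rho_+$. Choose rewards as in Appendix A so that

$$J(\pi)-J(\mu)=\rho_1u-b(\rho_1-1),$$

where $u\in[-\eta,1]$ is controlled by the last gate. For fixed $\rho_1$, the largest surrogate value is $\Lambda^nc(\rho_1)-b(\rho_1-1)$.

Since $c(\rho_+)>1$ and $c$ is continuous, there is $\bar\rho\in(1,\rho_+)$ with $c(\bar\rho)<c(\rho_+)$. Fix $b>R/(\bar\rho-1)$. As $c$ is nondecreasing, every maximizer has $\rho_1>\bar\rho$ once $n$ is large. Then

$$J(\pi)-J(\mu)\le R-b(\bar\rho-1)<0,$$

so $S^c$ is not safe. ∎
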